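# SHARP LIMITS OF THE MODIFIED BLOCK PRECONDITIONER WITH LOCAL INNER MATRICES FOR A HELMHOLTZ MODEL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract** The modified block (MNB) preconditioner of Bao and Miao contains a free positive definite matrix $P$ and requires two inner solves. We determine how much can be gained from the choice of $P$ when both inner matrices have stencil radius $r\ge2$. The setting is the five-point Helmholtz model problem on the unit square, with mesh size $h$, wave number $k$ and imaginary shift between $0$ and $k^2$. For $k$ above an absolute constant, the best convergence factor of the MNB iteration is $1-\Theta(\min\{1,rkh\})$. The stencils may vary arbitrarily from point to point, and no commutativity is assumed. We also show that sparsity without locality escapes this bound. An explicit five-point $P$ gives a convergence factor of at most $3/4$, and its inner matrices are five-point apart from one block of order $O(k^2\log(2+1/(kh)))$.

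**Keywords** Complex symmetric linear system, block preconditioner, Helmholtz equation, lower bound, eigenvalue distribution.

**MSC(2010)** 65F08, 65F10, 65N22.

## 1. Introduction

Let $W,T\in\mathbb R^{n\times n}$ be symmetric, with $T$ positive definite (SPD). The system $(W+\mathrm iT)(\mathbf x-\mathrm i\mathbf y)=\mathbf g+\mathrm i\mathbf f$ has the real form

$$\mathcal A\begin{bmatrix}\mathbf x\\ \mathbf y\end{bmatrix}=\begin{bmatrix}T&-W\\ W&T\end{bmatrix}\begin{bmatrix}\mathbf x\\ \mathbf y\end{bmatrix}=\begin{bmatrix}\mathbf f\\ \mathbf g\end{bmatrix}.\tag{1.1}$$

For indefinite $W$, several preconditioners for (1.1) have been derived from the HSS method [2], including the NB preconditioner of Zhang and Dai [15] and the VHSS preconditioner of Shen and Shi [12]. Bao and Miao [4] extended the former to

$$\mathcal P_{MNB}=\begin{bmatrix}\alpha P+T&-W\\ W(I+\frac1\alpha P^{-1}T)&T\end{bmatrix},\tag{1.2}$$

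where $\alpha>0$ and $P$ is SPD. The NB preconditioner is the case $P=I$. They proved that the associated iteration always converges, and left the search for an efficient $P$ and the best $\alpha$ open. Other block preconditioners, outside the family (1.2), are given in [3, 10].

Since (1.2) depends only on $\alpha P$, we set $\alpha=1$. Let $\rho_P$ be the spectral radius of $I-\mathcal P_{MNB}^{-1}\mathcal A$. Each step solves systems with the two *inner matrices*

$$T+P\quad\text{and}\quad T+\widetilde P,\qquad \widetilde P=WP^{-1}W.\tag{1.3}$$

The choice of $P$ is meaningful only if these matrices are restricted. Indeed, $P=T$ gives $\rho_P=1/2$, but then $T+\widetilde P$ is the exact Schur complement of (1.1), which is dense in general. The experiments in [4] use multiples of $T$ close to this choice. If $W$ is positive definite, there is no difficulty: $P=W$ makes both inner matrices equal to $T+W$ and gives $\rho_P\le1/2$, as in the method of Axelsson and Kucherov [1]. We ask whether anything comparable exists for indefinite $W$.

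We study the model problem of [4, Example 4.1]. Let $h=1/(m+1)$ and $n=m^2$, and let $K$ be the five-point Dirichlet approximation of $-\Delta$ on the grid $\{h,\dots,mh\}^2$. Up to a common scalar factor,

$$W=K-k^2I,\qquad T=K+\gamma I,\tag{1.4}$$

where $k^2=(3-\sqrt3)\omega^2$ and $\gamma=(3+\sqrt3)\tau^2$ in the notation of [4]. Throughout we assume $k\ge1$ and $0\le\gamma\le k^2$.

A matrix has *radius* $r$ if its $(z,z')$ entry vanishes whenever $|z-z'|_\infty>rh$. For an integer $r\ge1$, let $\mathcal L_r$ be the set of SPD matrices $P$ for which both matrices (1.3) have radius $r$. Our main result is that there are absolute constants $c,C,k_0>0$ with

$$c\min\{1,rkh\}\le\sup_{P\in\mathcal L_r}(1-\rho_P)\le C\min\{1,rkh\}\qquad(k\ge k_0,\ r\ge2).\tag{1.5}$$

Thus, for $k\ge k_0$, a convergence factor bounded away from one requires stencils that span a fixed fraction of a wavelength. For fixed $r$, the NB preconditioner with a suitable parameter already has the optimal order. In contrast, we construct a five-point $P$ with $\rho_P\le3/4$ for which all nonlocal entries of $T+\widetilde P$ lie in one block of order $O(k^2\log(2+1/(kh)))$.

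The MNB iteration has the same convergence factor as a Douglas–Rachford iteration with metric $P$. Giselsson and Boyd [7] select such metrics by minimizing a bound that is tight over a class of problems. That does not give a lower bound for a given pair $W,T$. We know of no earlier lower bound for (1.2) that holds over all local choices of $P$.

Section 2 gives the two constructions. Section 3 proves that no local choice does better than the first of them. Section 4 contains some remarks on the scope of the results.

## 2. The proposed preconditioning matrices

The letters $c,C$ denote positive absolute constants that may change from line to line, and $\preceq$ is the Loewner order. Put

$$S=WT^{-1}W,\quad \widehat T=P^{-1/2}TP^{-1/2},\quad \widehat S=P^{-1/2}SP^{-1/2},\quad \mathcal C(X)=(I+X)^{-1}(I-X).$$

Block elimination gives

$$\det(\mathcal A-\lambda\mathcal P_{MNB})=(1-\lambda)^n\det T\,\det\big(S+T-\lambda(P+S)P^{-1}(P+T)\big).$$

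Hence the spectrum of $\mathcal P_{MNB}^{-1}\mathcal A$ consists of $n$ ones and the eigenvalues of

$$Y=(I+\widehat S)^{-1}(\widehat S+\widehat T)(I+\widehat T)^{-1}=\tfrac12\big(I-\mathcal C(\widehat S)\mathcal C(\widehat T)\big).\tag{2.1}$$

This representation is from the proof of [4, Theorem 2.1], which follows [5].

For $v\in\mathbb C^n$, let $a=(I+\widehat T)^{-1}v$ and $b=(I+\widehat S)^{-1}\mathcal C(\widehat T)v$. Then $Yv=a-b=\widehat Ta+\widehat Sb$ and $v=(a-b)+b+\widehat Ta$. Therefore

$$\operatorname{Re}v^*Yv=\|a-b\|^2+a^*\widehat Ta+b^*\widehat Sb.\tag{2.2}$$

**Lemma 2.1.** *Let $0<\beta\le1$ and $P_\beta=\beta K+\beta^{-1}k^2I$. If $\frac19P_\beta\preceq P\preceq9P_\beta$, then $1-\rho_P\ge c\beta$.*

**Proof.** Let $T'=\min\{T,k^2I\}$, defined spectrally. Treating the eigenvalues of $K$ in $(0,k^2/2]$, $[k^2/2,2k^2]$ and $[2k^2,\infty)$ separately gives $K+k^2I\preceq9(S+T')$. With $\widehat T'=P^{-1/2}T'P^{-1/2}$ we obtain

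$$\widehat T\preceq9\beta^{-1}I,\qquad \widehat T'\preceq\widehat T,\qquad \widehat T'\preceq9I,\qquad I\preceq81\beta^{-1}(\widehat S+\widehat T').$$

Let $e$ be the quantity (2.2). Then $\|\widehat Ta\|^2\le9e/\beta$. Moreover $b^*\widehat T'b\le2a^*\widehat Ta+18\|a-b\|^2$, so $\|b\|^2\le Ce/\beta$. It follows that $\|v\|^2\le Ce/\beta$. Since $\|Yv\|^2\le e$,

$$\|(I-Y)v\|^2\le\|v\|^2-e\le(1-c\beta)\|v\|^2.\qquad\square$$

The first construction makes both $P$ and $P^{-1}$ local. It uses the folding transformation that underlies the local trigonometric bases of Coifman and Meyer [6].

**Theorem 2.1.** *For the problem (1.4) and every $r\ge2$, there is $P\in\mathcal L_r$ with $1-\rho_P\ge c\min\{1,rkh\}$.*

**Proof.** Scalar matrices belong to $\mathcal L_2$, and $K\preceq8h^{-2}I$. If $kh>1$, apply Lemma 2.1 with $P=k^2I$ and $\beta=1$. If $kh\le1$ and $r<14$, apply it with $P=(k/h)I$ and $\beta=kh$.

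In the remaining case put $p=\min\{\lfloor r/14\rfloor,\lfloor1/(kh)\rfloor\}$ and $\beta=pkh$. Divide $\{1,\dots,m\}$ into intervals of length between $4p$ and $8p$, using a single interval if $m<4p$. Define an orthogonal map $g=Of$ on $\mathbb R^m$ as follows. At each break, say between $i$ and $i+1$, rotate the pair $(f_{i+1-j},f_{i+j})$ through the angle $\pi(p+1-j)/(4p)$, for $j=1,\dots,p$. Choose the orientation so that $g_{i+1}=(f_{i+1}-f_i)/\sqrt2$.

Let $V=\operatorname{tridiag}(-1,2,-1)$, so that $g^TVg=\sum_{i=0}^m(g_{i+1}-g_i)^2$ with $g_0=g_{m+1}=0$. Define $V'$ by replacing the term at each break by $2g_{i+1}^2$. Then $V'$ is block diagonal. The break terms of $g^TV'g$ and $f^TVf$ agree, and consecutive rotation angles differ by less than $1/p$. Thus

$$\big|(g^TV'g)^{1/2}-(f^TVf)^{1/2}\big|\le\|f\|/p.$$

So $O^TV'O+p^{-2}I$ and $V+p^{-2}I$ are spectrally equivalent within a factor $3$. Consequently

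$$P=\beta h^{-2}(O\otimes O)^T\big(V'\otimes I+I\otimes V'+2p^{-2}I\big)(O\otimes O)$$

satisfies $\frac13P_\beta\preceq P\preceq6P_\beta$. The middle factor is block diagonal, so both $P$ and $P^{-1}$ have radius $12p$. Hence $\widetilde P$ has radius $12p+2\le r$, and Lemma 2.1 completes the proof. $\square$

The second construction starts from $P_1=W+2k^2I$, the positively shifted Laplacian of Laird and Giles [9]; see also [14]. The matrix $WP_1^{-1}W$ is dense. We remove almost all of this fill by concentrating the shift on a few points. The idea that many small obstacles act as a uniform potential is familiar from the crushed ice problem [11].

**Theorem 2.2.** *For the problem (1.4), there are a set $\Gamma$ of at most $Ck^2\log(2+1/(kh))$ grid points and a nonnegative diagonal matrix $\Sigma$ supported on $\Gamma$ such that $P=W+\Sigma$ has the following properties.*

*(i) $P$ is SPD and $\rho_P\le3/4$.*

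*(ii) $T+P$ is a five-point matrix, and $T+\widetilde P$ agrees with the five-point matrix $T+W$ outside the block $\Gamma\times\Gamma$.*

**Proof.** For $1\le p\le m$, divide the grid into rectangles $Q$ with between $p$ and $2p$ points on each side. Choose one point $z_Q$ in each rectangle. Let $\Gamma$ be the set of these points, and give $\Sigma$ the entry $2k^2|Q|$ at $z_Q$.

For a grid function $f$, let $\bar f$ equal $f(z_Q)$ on $Q$. Then $f^T\Sigma f=2k^2\|\bar f\|^2$. The discrete Sobolev and Poincaré inequalities [13, Chapter 4] give

$$\max_{z\in Q}|f(z)-f(z_Q)|^2\le C\log(2p)\sum_{\text{edges }zz'\text{ in }Q}|f(z)-f(z')|^2.$$

With $\delta=pkh\sqrt{\log(2p)}$, it follows that $k^2\|f-\bar f\|^2\le C\delta^2f^TKf$. For $\delta\le1$ this implies

$$|f^T(P-P_1)f|=2k^2\big|\|\bar f\|^2-\|f\|^2\big|\le C\delta\,f^TP_1f.\tag{2.3}$$

Take the largest $p\le m$ for which $\delta\le\delta_0$, where $\delta_0$ is a small absolute constant. If $p=m$, then $|\Gamma|=1$. If $p<m$, maximality gives $|\Gamma|\le(ph)^{-2}\le Ck^2\log(2+1/(kh))$. If no such $p$ exists, then $n\le Ck^2$, and we use $\Sigma=2k^2I$ instead. In every case (2.3) holds with $\delta_0$ in place of $\delta$, so $P$ is SPD.

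By (2.1), $I-Y$ is similar to

$$M(P)=\tfrac12\Big[I+\big(2(P+S)^{-1}P-I\big)\big(2(P+T)^{-1}P-I\big)\Big].$$

For $X\succeq0$ we have

$$(P+X)^{-1}P-(P_1+X)^{-1}P_1=(P+X)^{-1}(P-P_1)(P_1+X)^{-1}X.$$

Hence $\|M(P)-M(P_1)\|\le C\delta_0$ in the operator norm induced by $P_1$.

The matrix $M(P_1)$ is a function of $K$. If $w,t,s$ are corresponding eigenvalues of $W,T,P_1$, then $|w|\le s\le2t+|w|$. The corresponding eigenvalue of $M(P_1)$ is $\nu/(1+\nu)$, where

$$0<\nu=\frac{t(s+w^2/s)}{t^2+w^2}\le\frac{2t^2+2t|w|}{t^2+w^2}\le1+\sqrt2.$$

Thus $\rho_P\le1/\sqrt2+C\delta_0\le3/4$, which proves (i). Part (ii) follows from

$$\widetilde P=(P-\Sigma)P^{-1}(P-\Sigma)=W-\Sigma+\Sigma P^{-1}\Sigma.\qquad\square$$

The block $\Sigma P^{-1}\Sigma$ is formed once, by $|\Gamma|$ solves with the five-point SPD matrix $P$. For fixed $k$, each inner matrix has at most $5n+O(\log^2n)$ nonzero entries.

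## 3. Theoretical analysis of the preconditioned matrix

We now prove the right-hand inequality in (1.5). The idea is easiest to see for constant stencils. The product of the symbols of $P$ and $\widetilde P$ is the square of the symbol of $W$, so each propagating wave is annihilated by one of the two matrices. A local positive semidefinite matrix that annihilates many such waves must be small on smooth functions. We establish versions of both statements for arbitrary stencils. First we show that this smallness is visible in the eigenvalues of the nonnormal matrix $Y$.

**Remark 3.1.** It is stated in [4, Theorem 3.1] that the eigenvalues of $Y$ lie in $(0,1)$. This can fail without commutativity, and we do not use it. For $P=I$, $T=\operatorname{diag}(1/3,3)$ and $W=\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$, the matrix $\mathcal C(S)\mathcal C(T)$ has trace $0$ and determinant $1/28$. The eigenvalues of $Y$ are therefore $\frac12\pm\frac{\mathrm i}{4\sqrt7}$.

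**Lemma 3.1** (Kahan [8]). *Let $A$ be Hermitian and let $B$ be any matrix of the same order. Their eigenvalues can be numbered so that $\sum_j|\lambda_j(A)-\lambda_j(B)|^2\le2\|A-B\|_F^2$.*

The eigenvalues of $K$ are $\mu_i+\mu_j$, where

$$\mu_j=4h^{-2}\sin^2(j\pi h/2),\qquad 4j^2\le\mu_j\le\pi^2j^2\qquad(1\le j\le m).\tag{3.1}$$

**Lemma 3.2.** *Let $P$ be SPD and $0<\varepsilon\le1$. Let $\nu(\varepsilon)$ be the number of eigenvalues of $Y$ of modulus at most $3\varepsilon$, counted with multiplicity. For each $X\in\{P,\widetilde P\}$ there is a subspace of codimension at most $\nu(\varepsilon)+C_1k^2$ on which*

$$\frac{\varepsilon}{18}f^TTf\le f^TXf\le\frac2\varepsilon f^TTf.\tag{3.2}$$

*Here $C_1$ is an absolute constant.*

**Proof.** By (3.1), at most $k^2$ eigenvalues $\lambda$ of $K$ satisfy $\lambda\le2k^2$. Let $E$ be the function of $K$ that vanishes at these eigenvalues and equals $w/t-t/w$ at the others, where $w=\lambda-k^2$ and $t=\lambda+\gamma$. The latter values have modulus at most $6k^2/\lambda$. Hence

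$$S-T=T^{1/2}ES^{1/2}+F,\qquad \operatorname{rank}F\le k^2,\qquad \|E\|_F^2\le C\sum_{i,j\ge1}\min\Big\{1,\frac{k^4}{(i^2+j^2)^2}\Big\}\le Ck^2.$$

Let $Y_0=2\widehat T(I+\widehat T)^{-2}$, which is (2.1) with $\widehat S$ replaced by $\widehat T$. Then

$$Y-Y_0=(I+\widehat T)^{-1}(\widehat S-\widehat T)(I+\widehat S)^{-1}\mathcal C(\widehat T).$$

By (2.2), $R=\varepsilon(\varepsilon I+Y)^{-1}$ and $R_0=\varepsilon(\varepsilon I+Y_0)^{-1}$ are contractions. The resolvent identity gives $R_0-R=\varepsilon Z_0^TEZ_1+F'$, where $\operatorname{rank}F'\le k^2$ and

$$Z_0=T^{1/2}P^{-1/2}(I+\widehat T)^{-1}(\varepsilon I+Y_0)^{-1},\qquad Z_1=S^{1/2}P^{-1/2}(I+\widehat S)^{-1}\mathcal C(\widehat T)(\varepsilon I+Y)^{-1}.$$

Again by (2.2),

$$\|Z_1(\varepsilon I+Y)v\|^2=b^*\widehat Sb\le\operatorname{Re}v^*Yv\le\varepsilon^{-1}\|(\varepsilon I+Y)v\|^2.$$

Thus $\|Z_1\|_2^2\le1/\varepsilon$. The term $a^*\widehat Ta$ in the identity (2.2) for $Y_0$ gives the same bound for $Z_0$. Evaluating the Frobenius norm on $\ker F'$ and on its orthogonal complement, we find

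$$\|R_0-R\|_F^2\le\|E\|_F^2+4k^2\le Ck^2.$$

An eigenvalue of $\widehat T$ outside $[\varepsilon/2,2/\varepsilon]$ produces an eigenvalue of $R_0$ larger than $1/2$. All but at most $\nu(\varepsilon)$ eigenvalues of $R$ have modulus less than $1/3$. By Lemma 3.1, at most $\nu(\varepsilon)+Ck^2$ eigenvalues of $\widehat T$ lie outside this interval. This proves (3.2) for $X=P$.

For $X=\widetilde P$, write

$$T^{-1/2}\widetilde PT^{-1/2}=G\,(T^{1/2}P^{-1}T^{1/2})\,G,\qquad G=T^{-1}W.$$

The middle factor has the same eigenvalues as $\widehat T$. The matrix $G$ is symmetric, and all but at most $k^2$ of its eigenvalues lie in $[1/3,1]$. This gives (3.2) again. $\square$

For the next three lemmas we assume

$$k\ge k_0,\qquad \ell:=rkh\le\ell_0,\tag{3.3}$$

where $k_0$ is a sufficiently large and $\ell_0$ a sufficiently small absolute constant. We also assume that $\widetilde P$ and at least one of $P,P^{-1}$ have radius $r$.

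Define the sets of propagating and evanescent indices by

$$\mathcal G=\{j:\mu_j\le k^2-k\}=\{1,\dots,J\},\qquad \mathcal E=\{j:\mu_j\ge k^2+k\}.$$

Then $k/4\le J\le k/2$. At most one index belongs to neither set, since consecutive values of $\sqrt{\mu_j}$ with $j\le k$ differ by at least $3$. For real $|t|\le J$ define $\xi(t)\in[\sqrt k,2k]$, and for $j\in\mathcal E$ define $\sigma_j>0$, by

$$\cos(\xi(t)h)+\cos(\pi th)=2-\tfrac12k^2h^2,\qquad 4h^{-2}\sinh^2(\sigma_jh/2)=\mu_j-k^2.\tag{3.4}$$

Put $a_j(x)=\sin(\xi(j)x)$ for $j\in\mathcal G$ and $a_j(x)=e^{-\sigma_j/2}\sinh(\sigma_jx)$ for $j\in\mathcal E$. These functions solve

$$a_j(x+h)-2a_j(x)+a_j(x-h)=h^2(\mu_j-k^2)a_j(x),\qquad a_j(0)=0\ne a_j(h).$$

For the remaining index, if any, let $a_j$ be a grid solution of the same problem. For $\mathbf c\in\mathbb R^m$ set

$$u_{\mathbf c}(x,y)=\sum_jc_ja_j(x)\sin(j\pi y).$$

Then $Wu_{\mathbf c}$ vanishes except on the last grid column, where it equals $h^{-2}u_{\mathbf c}(1,y)$.

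**Lemma 3.3.** *Possibly after the reflection $x\mapsto1-x$, there are a matrix $X\in\{P,\widetilde P\}$ of radius $r$ and a subspace $\mathcal V\subset\mathbb R^{\mathcal G\cup\mathcal E}$ of dimension at least $J/3$ such that every $\mathbf c\in\mathcal V$ satisfies*

$$Xu_{\mathbf c}=0\ \text{ for }x\le1/3,\qquad \|\mathbf c_{\mathcal E}\|\le2k\|\mathbf c_{\mathcal G}\|.$$

**Proof.** If $P^{-1}$ has radius $r$, take $X=\widetilde P$ and $\mathcal V=\mathbb R^{\mathcal G}$. Otherwise $P$ has radius $r$. Write $u'_{\mathbf d}(x,y)=u_{\mathbf d}(1-x,y)$ and set

$$U=\{\mathbf c:Pu_{\mathbf c}=0\text{ for }x\le1/3\},\qquad \widetilde U=\{\mathbf d:\widetilde Pu'_{\mathbf d}=0\text{ for }x\ge2/3\}.$$

Let $g$ be any grid function supported in $x\ge2/3$, and let $u=P^{-1}Wg$. Since $Wu=\widetilde Pg$ vanishes for $x\le1/2$, separation of variables gives $u=u_{\mathbf c}$ there for some $\mathbf c$. Since $Pu=Wg$ vanishes for $x\le1/3$ and $P$ has radius $r$, we have $\mathbf c\in U$. Orthogonality of the sines gives

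$$g^T\widetilde Pu'_{\mathbf d}=u^TWu'_{\mathbf d}=h^{-2}\sum_yu_{\mathbf c}(h,y)u_{\mathbf d}(1,y)=\frac{\mathbf d^TD\mathbf c}{2h^2},\qquad D=\operatorname{diag}\Big(\frac{a_j(h)a_j(1)}h\Big).$$

As $g$ is arbitrary, $(DU)^\perp\subset\widetilde U$.

Compress the orthogonal projectors onto $DU$ and $(DU)^\perp$ to $\mathbb R^{\mathcal G}$. The two compressions add up to the identity, so one of them has at least $J/2$ eigenvalues in $[1/2,1]$. Hence $DU$ or $(DU)^\perp$ contains a subspace of dimension at least $J/2$ on which $\|\mathbf d_{\mathcal G}\|^2\ge\frac12\|\mathbf d\|^2$.

If this subspace lies in $(DU)^\perp$, we reflect and take $X=\widetilde P$. If it lies in $DU$, we lift it linearly to $U$ and take $X=P$. The norm inequality then holds because $|D_{jj}|\le2k$ on $\mathcal G$, while $D_{jj}\ge\sigma_j(1-e^{-2\sigma_j})/2\ge1$ on $\mathcal E$. Finally, requiring the coordinate outside $\mathcal G\cup\mathcal E$ to vanish lowers the dimension by at most one. $\square$

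The reflection commutes with $W$ and $T$, so we ignore it from now on. We have no control over which waves belong to $\mathcal V$. The next lemma shows that its dimension alone provides enough of them on many small discs. Let $\mathbb D_s$ be the open disc of radius $s$ about the origin.

**Lemma 3.4.** *There are at least $c_1k^2$ disjoint discs $z_0+k^{-1}\mathbb D_4$ in $(0,1/3)\times(0,1)$, where $c_1>0$ is absolute, with the following property. For each of them there are six functions $\phi_1,\dots,\phi_6$ of the form $\zeta\mapsto u_{\mathbf c}(z_0+\zeta/k)$ with $\mathbf c\in\mathcal V$, such that $\|\phi_a\|_{C^{10}(\mathbb D_4)}\le C$ and the $5\times6$ matrix with columns*

$$(\phi_a,\ \partial_1\phi_a,\ \partial_2\phi_a,\ \partial_1^2\phi_a,\ \partial_1\partial_2\phi_a)^T\tag{3.5}$$

*has all five singular values at least $c$ throughout $\mathbb D_4$.*

**Proof.** We construct approximate plane waves in three directions around a random centre.

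*Step 1: the candidates.* Differentiating (3.4) gives

$$\sin(\xi h)\,\xi'=-\pi\sin(\pi th),\qquad \sin(\xi h)\,\xi''=-h\big(\cos(\xi h)\,\xi'^2+\pi^2\cos(\pi th)\big).$$

In particular $|\xi\xi'|\le Ck$. With $\kappa_t=(\xi(t),\pi t)$, it follows that

$$\xi''\le-1/k,\qquad |\kappa_t-\kappa_{t'}|^2\le Ck|t-t'|.\tag{3.6}$$

Let $\Pi$ be the orthogonal projector of $\mathbb R^J$ onto $\{\mathbf c_{\mathcal G}:\mathbf c\in\mathcal V\}$. The map $\mathbf c\mapsto\mathbf c_{\mathcal G}$ is injective on $\mathcal V$, so $\operatorname{tr}\Pi\ge J/3$.

Let $M$ be a large integer, to be fixed later, and assume $k\ge M^4$. The constants below do not depend on $M$. Divide $\mathcal G$ into $M$ intervals $\mathcal I$ with $J/(2M)\le|\mathcal I|\le2J/M$. Call $\mathcal I$ *heavy* if $\sum_{l\in\mathcal I}\Pi_{ll}\ge|\mathcal I|/6$. At least $M/12$ intervals are heavy. For each $\mathcal I$, let $\theta_{\mathcal I}$ be one of the vectors $\kappa_l/k$ with $l\in\mathcal I$.

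Choose $z_0=(x_0,y_0)$ uniformly in $[1/8,1/4]\times[-1,1]$. Writing $(x,y)=z_0+\zeta/k$, define

$$v_{\mathcal I}(\zeta)=\frac1{|\mathcal I|}\sum_{j=1}^J\sum_{l\in\mathcal I}\Pi_{jl}\,e^{-\mathrm i\kappa_l\cdot z_0}\sin(\xi(j)x)\sin(j\pi y).$$

*Step 2: second moments.* Expanding the sines writes $v_{\mathcal I}$ as a combination, with coefficients $\pm\frac14$, of the four sums

$$\frac1{|\mathcal I|}\sum_{j,l}\Pi_{jl}\,e^{\mathrm i(\kappa-\kappa_l)\cdot z_0}e^{\mathrm i\kappa\cdot\zeta/k},\qquad \kappa=(s\,\xi(j),\,s'\pi j),\quad s,s'\in\{\pm1\}.$$

Fix $s$ and $s'$. Terms with different values of $d=s'j-l$ are orthogonal in $y_0$. For fixed $d$, the frequencies in $x_0$ are $\omega_l=s\,\xi(l+d)-\xi(l)$, since $\xi$ is even. Let $n_d$ be the largest number of indices $l$ for which $\omega_l$ lies in one unit interval. Majorizing the density of $x_0$ by a fixed smooth function of compact support gives, for any coefficients $b_l$,

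$$\mathbb E\Big|\sum_lb_le^{\mathrm i\omega_lx_0}\Big|^2\le C\sum_{l,l'}\frac{|b_l||b_{l'}|}{1+|\omega_l-\omega_{l'}|^2}\le Cn_d\sum_l|b_l|^2.$$

We always have $n_d\le|\mathcal I|$. Two further estimates follow from (3.6), regarding $l$ as a real variable.

- If $s=1$ and $d\ne0$, then $\omega_l$ is monotone with slope at least $|d|/k$ in modulus, so $n_d\le Ck/|d|$. Also $|\kappa/k-\theta_{\mathcal I}|^2\le C(|d|+|\mathcal I|)/k$ for every $d$. Hence $n_d|\kappa/k-\theta_{\mathcal I}|^2\le C(1+|\mathcal I|^2/k)$ for every $d$.
- If $s=-1$, then $\omega_l$ has second derivative at least $2/k$, so $n_d\le C\sqrt k$.

Since $\sum_j\sum_{l\in\mathcal I}\Pi_{jl}^2\le|\mathcal I|$ and $|\kappa|\le Ck$, we obtain for every multi-index $\beta$ and every $\zeta$

$$\mathbb E|\partial^\beta v_{\mathcal I}|^2\le C_\beta,\qquad \mathbb E|\partial^\beta(\nabla-\mathrm i\theta_{\mathcal I})v_{\mathcal I}|^2\le C_\beta\Big(\frac{|\mathcal I|}k+\frac{\sqrt k}{|\mathcal I|}\Big)\le\frac{C'_\beta}M.\tag{3.7}$$

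*Step 3: three directions.* Averaging first over $y_0$, we find for a heavy interval

$$-\operatorname{Re}\mathbb E\,v_{\mathcal I}(0)=\frac1{2|\mathcal I|}\sum_{l\in\mathcal I}\Pi_{ll}\,\mathbb E\sin^2(\xi(l)x_0)\ge\frac1{48}.$$

By (3.7) and the Paley–Zygmund inequality, $|v_{\mathcal I}(0)|\ge1/96$ with probability at least $c$. Now apply the Sobolev embedding and Markov's inequality to (3.7). With probability at least an absolute constant $p_0>0$, the following hold simultaneously:

$$|v_{\mathcal I}(0)|\ge\frac1{96},\qquad \|v_{\mathcal I}\|_{C^{10}(\mathbb D_4)}\le C,\qquad \Big\|\frac{v_{\mathcal I}}{v_{\mathcal I}(0)}-e^{\mathrm i\theta_{\mathcal I}\cdot\zeta}\Big\|_{C^2(\mathbb D_4)}\le\frac C{\sqrt M}.\tag{3.8}$$

The last estimate is obtained by integrating $\nabla(e^{-\mathrm i\theta_{\mathcal I}\cdot\zeta}v_{\mathcal I})$.

The number of intervals satisfying (3.8) is at most $M$ and has mean at least $p_0M/12$. With probability at least $p_0/24$, it is therefore at least $p_0M/24$. For large $M$, the first, middle and last of these intervals give three vectors $\theta_{\mathcal I}$ at mutual distance at least $c$. They lie in the first quadrant, within $C\ell_0^2$ of the unit circle.

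Three separated unit vectors $\theta=(\theta_1,\theta_2)$ in that quadrant span $\mathbb R^2$, and the corresponding vectors $(1,\theta_1^2,\theta_1\theta_2)$ span $\mathbb R^3$. By compactness, the matrix (3.5) formed from the real and imaginary parts of the three functions $e^{\mathrm i\theta\cdot\zeta}$ has singular values at least $c$. Fix $M$ large and $\ell_0$ small. By (3.8), the same then holds for the three functions $v_{\mathcal I}/v_{\mathcal I}(0)$.

*Step 4: the evanescent part.* The coefficient vectors of these six real functions lie in the range of $\Pi$ and have norm at most $96$. They extend to vectors $\mathbf c\in\mathcal V$ with $\|\mathbf c_{\mathcal E}\|\le Ck$.

For $j\in\mathcal E$ we have $j\ge k/\pi$ and $\mu_j-k^2\ge\sqrt{\mu_j}/2\ge j$, so $\sqrt j/2\le\sigma_j\le\pi j$. On $0\le x\le1/3$, the added terms and their derivatives up to order ten are thus bounded by

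$$Ck\sum_{j\ge k/\pi}j^{10}e^{-\sqrt j/12}.$$

This is as small as we please for large $k_0$, so the required bounds persist.

Every $u_{\mathbf c}$ is odd in $y$, so we may replace $y_0$ by $|y_0|$. The suitable centres in $[1/8,1/4]\times[4/k,1-4/k]$ then occupy an area of at least $c$. A maximal $8/k$-separated subset of them has at least $c_1k^2$ points. $\square$

Given $\Lambda>0$, call $z\in\mathbb R^2$ *bad* if some grid function $f$ supported in $z+[-3rh,3rh]^2$ satisfies $f^TXf>\Lambda f^TTf$. The next lemma uses the positivity of $X$ together with the indefiniteness of $-\Delta-1$ on $\mathbb D_3$.

**Lemma 3.5.** *For every positive integer $L$ there are $\ell_L,C_L>0$ with the following property. Suppose that all bad points lie within maximum-norm distance $7rh$ of a set $Z$, and that a disc $z_0+k^{-1}\mathbb D_4$ of Lemma 3.4 contains at most $L$ points of $Z$. If $\ell\le\ell_L$, then*

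$$f^TXf\le C_L\Lambda\ell^2f^TTf$$

*on an $L$-dimensional space of grid functions supported in $z_0+k^{-1}\mathbb D_3$.*

**Proof.** Use the coordinate $\zeta=k(z-z_0)$. The mesh size becomes $kh\le\ell$, and $X$ couples only points within maximum-norm distance $\ell$. Constants in this proof may depend on $L$.

*Step 1: test functions.* The first Dirichlet eigenvalue of $\mathbb D_3$ is $(2.40\ldots/3)^2<1$. Points have zero capacity, so $C_c^\infty(\mathbb D_3\setminus Z)$ is dense in $H_0^1(\mathbb D_3)$. We can therefore choose $f_0,\dots,f_L\in C_c^\infty(\mathbb D_3\setminus Z)$ with

$$\int(|\nabla f_0|^2-f_0^2)=-L,\qquad \int(|\nabla f_i|^2-f_i^2)=1\quad(1\le i\le L),$$

where $f_1,\dots,f_L$ are bumps with small disjoint supports. Put

$$e=\sum_{i=0}^Lf_i^2,\qquad A=\sum_{i=0}^L\nabla f_i\,\nabla f_i^T.$$

The function $\operatorname{tr}A-e$ has integral zero, and $\mathbb D_3\setminus Z$ is connected. Hence $\operatorname{tr}A-e=\operatorname{div}g$ for a smooth vector field $g$ compactly supported in $\mathbb D_3\setminus Z$.

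The same $f_i$ and $g$ serve for all nearby configurations $Z$. Since $(\overline{\mathbb D_4})^L$ is compact, finitely many choices cover all configurations. So all derivatives of $f_i$ and $g$ are bounded in terms of $L$. The union $\mathcal K$ of their supports has distance from $Z$ bounded below in terms of $L$, and the same is true of the distances between the supports of $f_1,\dots,f_L$.

*Step 2: a kernel that is small near the diagonal.* Let $H=\frac12(\nabla g+\nabla g^T)-A$, so that $\operatorname{tr}H=-e$. The Moore–Penrose inverse of (3.5) gives functions $\psi_1,\dots,\psi_6$, supported in $\mathcal K$ and bounded in $C^8$, with

$$\sum_a\psi_a\phi_a=e,\quad \sum_a\psi_a\nabla\phi_a=g,\quad \sum_a\psi_a\partial_1^2\phi_a=H_{11},\quad \sum_a\psi_a\partial_1\partial_2\phi_a=H_{12}.$$

Each $\phi_a$ satisfies the five-point Helmholtz equation at every point, not only on the grid. Taylor's formula therefore gives $\|\Delta\phi_a+\phi_a\|_{C^1(\mathbb D_3)}\le C\ell^2$. Since $\operatorname{tr}H=-e$, it follows that

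$$\Big\|\sum_a\psi_a\nabla^2\phi_a-H\Big\|_{C^1}\le C\ell^2.\tag{3.9}$$

On $\mathbb D_4\times\mathbb D_4$ define the symmetric kernel

$$\Phi(\zeta,\zeta')=\sum_{i=0}^Lf_i(\zeta)f_i(\zeta')-\frac12\sum_a\big(\psi_a(\zeta)\phi_a(\zeta')+\phi_a(\zeta)\psi_a(\zeta')\big).$$

By Lemma 3.3, $X\phi_a=0$ on $\mathcal K$. Summing over grid points, we get

$$\langle X,\Phi\rangle:=h^2\sum_{\zeta,\zeta'}X_{\zeta\zeta'}\Phi(\zeta,\zeta')=h^2\sum_{i=0}^Lf_i^TXf_i.\tag{3.10}$$

On the diagonal $\Phi$ vanishes, and its matrix of mixed second derivatives is

$$\nabla_\zeta\nabla_{\zeta'}^T\Phi=A-\tfrac12(\nabla g+\nabla g^T)+\sum_a\psi_a\nabla^2\phi_a=\sum_a\psi_a\nabla^2\phi_a-H.$$

The function $\Phi(\zeta+\eta,\zeta-\eta)$ is even in $\eta$ and vanishes at $\eta=0$. Its Hessian in $\eta$ at $\eta=0$ is $-4$ times the last matrix. Thus the first derivatives of $\Phi$ vanish on the diagonal, and by (3.9) those of orders two and three are $O(\ell^2)$ there. Taylor's formula gives

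$$|\partial^\beta\Phi(\zeta,\zeta')|\le C\ell^{4-|\beta|}\qquad(|\zeta-\zeta'|_\infty\le6\ell,\ |\beta|\le8).\tag{3.11}$$

*Step 3: estimating the pairing.* Take a smooth partition of unity $\chi_j(\zeta)=\chi(\zeta/\ell-j)$, $j\in\mathbb Z^2$, with $\chi$ supported in $[-1,1]^2$. Define $\chi'_j$ in the same way from a smooth function that equals one on $[-2,2]^2$ and is supported in $(-3,3)^2$. By the locality of $X$,

$$\langle X,\Phi\rangle=\sum_j\langle X,\Phi_j\rangle,\qquad \Phi_j(\zeta,\zeta')=\chi_j(\zeta)\chi_j'(\zeta')\Phi(\zeta,\zeta').$$

If $\Phi_j\ne0$, then $j\ell$ is within $3\ell$ of $\mathcal K$. So there are $O(\ell^{-2})$ nonzero terms, and for small $\ell$ none of the corresponding points $j\ell$ is bad.

Expand $\Phi_j$ in a Fourier series on $(j\ell+[-3\ell,3\ell]^2)^2$. Multiply by $\chi_j'(\zeta)\chi_j'(\zeta')$, which does not change the pairing with $X$. By (3.11), the result has the form

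$$\sum_{p,p'\in\mathbb Z^2}b_{pp'}\,e_p(\zeta)e_{p'}(\zeta'),\qquad |b_{pp'}|\le\frac{C\ell^4}{(1+|p|+|p'|)^8},\qquad e_p=\chi_j'\,e^{\mathrm i\pi p\cdot\zeta/(3\ell)}.$$

The function $e_p$ is supported on $O(r^2)$ grid points and changes by $O((1+|p|)/r)$ along an edge. Since $\gamma r^2h^2\le\ell^2$ and $j\ell$ is not bad,

$$h^2e_p^*Xe_p\le\Lambda h^2e_p^*Te_p\le C\Lambda(1+|p|)^2.$$

The Cauchy–Schwarz inequality for $X\succeq0$ now gives $|\langle X,\Phi_j\rangle|\le C\Lambda\ell^4$. Summing over $j$, we obtain $|\langle X,\Phi\rangle|\le C\Lambda\ell^2$.

Every term on the right of (3.10) is nonnegative, so $h^2f_i^TXf_i\le C\Lambda\ell^2$ for each $i$. For small $\ell$, the grid functions $f_1,\dots,f_L$ are mutually orthogonal with respect to both $X$ and $T$. They also satisfy $h^2f_i^TTf_i\ge\frac12\int|\nabla f_i|^2\ge\frac12$. Their span is the required space. $\square$

**Theorem 3.1.** *There is an absolute constant $k_0$, and for every $N\ge1$ there are $\ell_N,C_N>0$, such that the following holds for the problem (1.4) with $k\ge k_0$. Let $P$ be SPD, and suppose that $P\in\mathcal L_r$ or that $P^{-1}$ has radius $r$, where $r\ge1$.*

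*(i) If $rkh\le\ell_N$, then $\mathcal P_{MNB}^{-1}\mathcal A$ has more than $Nk^2$ eigenvalues of modulus at most $C_Nrkh$.*

*(ii) For every mesh size, $1-\rho_P\le C\min\{1,rkh\}$.*

*In particular, (1.5) holds.*

**Proof.** If $P^{-1}$ has radius $r$, then $\widetilde P$ has radius $3r$, and we replace $r$ by $3r$. For small $\ell=rkh$, the assumptions of Lemmas 3.3–3.5 then hold in both cases. Let $X$ be given by Lemma 3.3.

Suppose that $0<\varepsilon\le1$ and $\nu(\varepsilon)\le Nk^2$. Put $q=(N+C_1)k^2$ and $\Lambda=2/\varepsilon$. By Lemma 3.2, (3.2) holds on a subspace of codimension at most $q$.

Consider bad points at mutual maximum-norm distance greater than $7rh$. The associated grid functions are orthogonal with respect to both $X$ and $T$, so every nonzero $f$ in their span satisfies $f^TXf>\Lambda f^TTf$. By (3.2) there are at most $q$ such points. A maximal family $Z$ therefore has $|Z|\le q$, and all bad points lie within $7rh$ of it.

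Fix an integer $L>2(N+C_1)/c_1$. At least $c_1k^2/2$ of the discs in Lemma 3.4 contain at most $L$ points of $Z$. Apply Lemma 3.5 to each of them. The resulting spaces are mutually orthogonal with respect to $X$ and $T$, and their sum has dimension at least $Lc_1k^2/2>q$. This sum thus contains a nonzero vector satisfying (3.2). Consequently

$$\frac\varepsilon{18}\le\frac{2C_L\ell^2}\varepsilon,\qquad\text{that is,}\qquad \varepsilon\le6\sqrt{C_L}\,\ell.$$

For small $\ell$ we conclude that $\nu(7\sqrt{C_L}\,\ell)>Nk^2$. This proves (i).

Every eigenvalue $\lambda$ of the preconditioned matrix satisfies $\rho_P\ge1-|\lambda|$. So (i) with $N=1$ gives (ii) when $rkh$ is below an absolute constant. Otherwise (ii) follows from $1-\rho_P\le1$. Combining (ii) with Theorem 2.1 gives (1.5). $\square$

## 4. Concluding remarks

For the model problem (1.4) with $k\ge k_0$, we have solved the problem of choosing $P$ and $\alpha$ in the MNB iteration, up to absolute constants in $1-\rho_P$, when the inner matrices have a prescribed radius $r\ge2$. The local, mesh-independent choice that exists for definite $W$ has no counterpart here. Theorem 2.2 shows that locality cannot be replaced in this statement by a bound on the total number of nonzeros. For fixed $k$, a single dense block of logarithmic order restores uniform convergence.

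The constant $k_0$ has not been made explicit, so we do not claim that Theorem 3.1 covers the value $\omega=20$ used in [4]. The theorem concerns the eigenvalues of the exactly applied preconditioner and the stationary iteration. It does not by itself give a lower bound on the number of GMRES steps. Such a bound, and the extension of Theorem 3.1 to every $k$ for which $W$ is indefinite, remain open.
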